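# A Speed Limit for Single-Mode Quasi Riemannian Gradient Descent in Low-Rank Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many measurements the single-mode quasi Riemannian gradient descent algorithm (SM-QRGD) of Zhang, Zhu and Zhang needs in order to converge at a dimension-free linear rate. We consider $n\times\cdots\times n$ tensors of fixed order $d\ge3$, fixed multilinear rank and bounded condition number, observed through $m\gtrsim n$ Gaussian measurements. The known guarantee asks for $m\gtrsim n^{d-1}$. We prove that, from the algorithm's spectral initialization, the threshold has order $n^{(2d-1)/3}$. The unit step size attains it. No sequence of nonzero step sizes does better, even one chosen with knowledge of the unknown tensor. For the normalized step size, the exponent $d-1$ cannot be lowered at all. The main tool is a deterministic bound on how fast the first factor of the iterate can turn.

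**Key words.** low-rank tensor recovery, tangent space projection, sample complexity, lower bound

## 1. Introduction

Tensor recovery asks for a tensor $\mathcal T\in\mathbb R^{n\times\cdots\times n}$ of order $d$ and multilinear rank $\mathbf r=(r_1,\dots,r_d)$, given $y=\mathscr A\mathcal T\in\mathbb R^m$. A common formulation is
$$\min_{\mathcal X}\ \tfrac12\|\mathscr A\mathcal X-y\|^2\quad\text{s.t.}\quad \operatorname{rank}_T(\mathcal X)=\mathbf r .$$
In this introduction $\mathscr A$ is Gaussian, and $d\ge3$, $\mathbf r$ and the conditioning of $\mathcal T$ are fixed.

Iterative hard thresholding [2] follows each gradient step by a rank truncation. The variant SeMPIHT [3] truncates with the sequentially truncated higher-order SVD (ST-HOSVD) [4]. Riemannian gradient descent (RGD) first projects the gradient onto the tangent space of the tensor manifold [5, 6, 7]. Luo and Zhang [8] proved that suitably initialized RGD converges linearly when $m\gtrsim n^{d/2}$. They also gave low-degree evidence that efficient algorithms need this many measurements.

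Zhang, Zhu and Zhang [1] proposed a cheaper projection. Their algorithm, SM-QRGD, uses the *matrix* tangent space [9] of the first matricization and then applies ST-HOSVD. They proved linear convergence, with the unit or the normalized step size, under a first-mode restricted isometry property that holds for $m\gtrsim n^{d-1}$. This leaves open whether the gap between $n^{d/2}$ and $n^{d-1}$ is caused by the analysis or by the algorithm.

We show that each accounts for part of it.

- From the initialization of [1], a dimension-free linear rate requires $m\gtrsim n^{(2d-1)/3}$ for every choice of nonzero step sizes, and this many measurements suffice for the unit step. For $d=3$ the threshold is $n^{5/3}$, strictly between $n^{3/2}$ and $n^2$.
- With the normalized step and $n^{d/2}\ll m\ll n^{d-1}$, the contraction factor is $1-\Theta(m/n^{d-1})$. The exponent in [1] is therefore optimal for this step size.
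- For $n\lesssim m\le n^{d-1}$, the largest ball of warm starts from which some step sizes give a dimension-free rate has radius of order $(m/n^{d-1})^{1/2}$.

The lower bounds need no complexity hypothesis and hold for every target tensor, including those of rank one. They show that the single-mode projection, which saves a constant factor per iteration, can cost a power of $n$ in the number of iterations.

To our knowledge, no lower bound for SM-QRGD has been published. Levin, Kileel and Boumal [10] constructed a failure of a projected tangent method caused by a vanishing singular value. The obstruction here persists when all iterates are well conditioned. Two ingredients are borrowed. The left singular space of a wide noisy matrix is accurate because the Gram matrix of the noise is nearly scalar, and our initialization rate is that of Cai and Zhang [11]. The same near-scalar property, holding for all matrices in a random subspace at once, is known in quantum information [12].

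**Organizations.** Section 2 fixes notation and recalls the algorithm. Section 3 states the results, and Section 4 concludes. The lemmas and proofs are in Section 5.

## 2. Preliminary

### 2.1. Notations and Tensor Operations

Tensors are written in calligraphic type. We use $\mathscr M_j$ for the mode-$j$ matricization and $\times_j$ for the mode-$j$ product. Put $N=n^{d-1}$. A roman capital denotes the first matricization of the corresponding tensor, so $X=\mathscr M_1(\mathcal X)\in\mathbb R^{n\times N}$. We also write
$$G(z)=\mathscr M_1(\mathscr A^*z),\qquad z\in\mathbb R^m .$$

A tensor is *low-rank* if its multilinear rank is at most $\mathbf r$. Let $\|\mathcal D\|_{\mathbf r}$ be the supremum of $\langle\mathcal D,\mathcal F\rangle$ over low-rank $\mathcal F$ with $\|\mathcal F\|_F=1$. The norm $\|\cdot\|$ is Euclidean or spectral. A term $O(t)$ has norm at most $Ct$, in the Frobenius norm if it is a tensor. For orthogonal projectors of equal rank, $\|P-P'\|=\|(I-P)P'\|$.

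**The Gaussian setting.** Here $d\ge3$, and $\mathcal T$ is deterministic, with multilinear rank $\mathbf r$, $\|\mathcal T\|_F=1$ and $\sigma_{r_j}(\mathscr M_j(\mathcal T))\ge1/\kappa$ for all $j$. The entries of $\mathscr A$ are independent $\mathcal N(0,1/m)$. Positive constants $c,C$ depend only on $d,\mathbf r,\kappa$ and may change between occurrences. We assume $n\ge C$ and $m\ge Cn$. All statements made in this setting hold on a single event of probability at least $1-Ce^{-cn}$. We set
$$\lambda=\min\{1,\sqrt{m/N}\},\qquad e_k=\|\mathcal X^k-\mathcal T\|_F .$$

### 2.2. Related Algorithms

The ST-HOSVD of $\mathcal W$ is $\mathscr H^{\rm ST}_{\mathbf r}(\mathcal W)=\mathcal W\times_{j\le d}Q_jQ_j^T$, where $Q_j$ consists of the $r_j$ leading left singular vectors of
$$\mathcal W_{[j]}:=\mathscr M_j(\mathcal W\times_{i<j}Q_i^T).$$
Once the $Q_i$ are specified, we use the subscript $[j]$ in the same way for other tensors.

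SM-QRGD [1] maintains $\mathcal X^k$ and a rank-$r_1$ matrix $\hat X^k$ with singular vectors $U_k,V_k$. With $P_k=U_kU_k^T$ and $\mathscr P_k(Y)=P_kY+(I-P_k)YV_kV_k^T$, it computes
$$W^{k+1}=\mathscr P_k\big(X^k+\alpha_kG(y-\mathscr A\mathcal X^k)\big),\qquad \mathcal X^{k+1}=\mathscr H^{\rm ST}_{\mathbf r}(\mathcal W^{k+1}),$$
and takes $\hat X^{k+1}$ to be the rank-$r_1$ truncated SVD of $W^{k+1}$. It stops if the residual vanishes. The *unit step* is $\alpha_k=1$. The *normalized step* is $\alpha_k=\|\mathcal F\|_F^2/\|\mathscr A\mathcal F\|^2$, where $F=\mathscr P_k(G(y-\mathscr A\mathcal X^k))$.

The *spectral start* of [1] applies the two truncations to $\mathscr A^*y$, with $y\ne0$. A *warm start* is a low-rank tensor $\mathcal X^0$ with $\operatorname{rank}X^0=r_1$, together with $\hat X^0=X^0$.

## 3. Algorithm Class and Main Results

### 3.1. Single-Mode Iterations

Our basic estimate allows much more freedom than a choice of step size.

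**Definition 3.1 (Single-mode iteration).** Take $U_0,V_0$ from a spectral or warm start. At step $k$, choose any nonzero $z_k\in\mathbb R^m$ and any low-rank $\mathcal X^k$ with $P_kX^k=X^k$. Let $U_{k+1},V_{k+1}$ be the $r_1$ leading singular vectors of $\mathscr P_k(X^k+G(z_k))$.

SM-QRGD has $z_k=\alpha_k(y-\mathscr A\mathcal X^k)$. The definition also permits other loss functions, any reweighting of the residual, and any treatment of modes $2,\dots,d$. All choices may depend on $\mathscr A$ and $\mathcal T$.

Informally, the obstruction is as follows. When $m\ll N$, the rows of $G(z)$ are nearly orthogonal and of equal length. Without the projection, they add a multiple of $I$ to the Gram matrix, which does not affect its eigenvectors. With the projection, they add a multiple of $P_k$, which ties the next subspace to the current one. This term is quadratic in the step size, whereas the useful correction is linear.

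### 3.2. Complexity Comparison

A run has *rate* $(L,\gamma)$, where $L\ge1$ and $0<\gamma<1$, if $e_k\le L\gamma^ke_0$ for all $k$. The rate is *dimension-free* if $L$ and $\gamma$ do not depend on $n$ or $m$. Table 1 summarizes the results.

| Start | Step size | Sufficient | Necessary (this paper) |
|---|---|---|---|
| spectral | unit | $n^{d-1}$ [1]; $n^{(2d-1)/3}$ (this paper) | $n^{(2d-1)/3}$ |
| spectral | best possible | $n^{(2d-1)/3}$ (this paper) | $n^{(2d-1)/3}$ |
| spectral | normalized | $n^{d-1}$ [1] | $n^{d-1}$ |
| every warm start in a small fixed ball | best possible | $n^{d-1}$ | $n^{d-1}$ |

*Table 1. The order of $m$ needed for dimension-free linear convergence of SM-QRGD in the Gaussian setting. The bounds in [1] have $\|\mathcal T\|_F$ in place of $e_0$; see Remark 3.8.*

### 3.3. Lower Bounds and Recovery Guarantee

The analysis in [1] rests on an isometry property of $\mathscr A$ that holds for $m\gg N$. The lower bounds rest on a property of $\mathscr A^*$ that holds for $m\ll N$.

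**Definition 3.2 (Adjoint isometry property).** The operator $\mathscr A$ has this property with constant $\delta>0$ if, for some $\nu>0$ and all $z,z'\in\mathbb R^m$,
$$\|G(z)G(z')^T-\nu^2\langle z,z'\rangle I\|\le\delta\nu^2\|z\|\|z'\|,\qquad \|G(z)v\|\le\delta\nu\|z\|\|v\|. \tag{3.1}$$
Here $v$ ranges over the row spaces of the first matricizations of low-rank tensors.

**Theorem 3.3 (Speed limit).** *Suppose that (3.1) holds. Every single-mode iteration satisfies*
$$\|P_k-P_0\|\le C\delta k^2 .$$
*If, for some $\chi\ge1$, $\sigma_1(X^j)\le\chi\,\sigma_{r_1}(X^j)$ for all $j<k$, then also*
$$\|P_k-P_0\|\le C\chi^2\delta k .$$
*The constant $C$ is absolute.*

**Theorem 3.4 (Lower bound for all step sizes).** *In the Gaussian setting, let $m\le N$ and $\varepsilon=\min\{1,n^{d/2}/m\}$. From the spectral start, simultaneously for all sequences of nonzero step sizes, SM-QRGD satisfies*
$$e_k\ge c\,\varepsilon\qquad\text{for all }k\le c\sqrt{\varepsilon/\lambda}.$$
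*This extends to all $k\le c\,\varepsilon/\lambda$ if $r_1=1$, or if the errors of the run never exceed $1/(2\kappa)$.*

*For every $\varepsilon\in(0,1]$, there is also a warm start with $e_0\le\varepsilon$ for which the same conclusions hold.*

The bound is attained by clipping the step:
$$\alpha_k=\min\Big\{1,\ \frac{\eta\lambda\|y\|}{2\|y-\mathscr A\mathcal X^k\|}\Big\}. \tag{3.2}$$

**Theorem 3.5 (Recovery guarantee with clipped or unit step size).** *In the Gaussian setting, take a warm start with $e_0\le c$, or the spectral start with $m\ge Cn^{d/2}$. For a suitable $\eta=\eta(d,\mathbf r,\kappa)>0$, SM-QRGD with (3.2) satisfies*
$$e_k\le C\,2^{-\max\{k-k_0,\,0\}}e_0,\qquad k_0=Ce_0/\lambda .$$
*If $e_0\le c\lambda$, then every $\alpha_k$ equals $1$ and $e_k\le C2^{-k}e_0$. This is the case for the spectral start when $m\ge Cn^{(2d-1)/3}$.*

**Theorem 3.6 (Rate with normalized step size).** *In the Gaussian setting, take either start in Theorem 3.5 and let $m\le cN$. With the normalized step, $e_1\ge e_0/2$ and*
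$$(1-Cm/N)\,e_k\le e_{k+1}\le(1-cm/N)\,e_k\qquad(k\ge1).$$

**Corollary 3.7 (Thresholds).** *In the Gaussian setting, the following hold with $c'>0$ depending only on $d,\mathbf r,\kappa,L,\gamma$.*

1. *If some nonzero step sizes give rate $(L,\gamma)$ from the spectral start, then $m\ge c'n^{(2d-1)/3}$.*
2. *If the normalized step does so, then $m\ge c'n^{d-1}$.*
3. *If every warm start with $e_0\le\varepsilon\le1$ admits nonzero step sizes with rate $(L,\gamma)$, then $m\ge c'\varepsilon^2n^{d-1}$.*

**Remark 3.8.** The theorems of [1] have the form $e_k\le L\gamma^k\|\mathcal T\|_F$. For $m\le N$ we have $\varepsilon\ge n^{1-d/2}$, so such a bound and Theorem 3.4 force $\sqrt{\varepsilon/\lambda}\lesssim\log n$. Hence this form requires $m\gtrsim n^{(2d-1)/3}/\log^{4/3}n$.

**Remark 3.9.** Take the spectral start with $Cn^{d/2}\le m\le N$. Consider the runs whose errors stay below $1/(2\kappa)$, or all runs if $r_1=1$. By Theorems 3.4 and 3.5 and Lemma 5.4, the fastest of them needs
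$$\Theta\Big(1+\sqrt{n^{2d-1}/m^3}\Big)$$
iterations to reduce the error by a sufficiently large constant factor. At $m\asymp n^{d/2}$, where RGD already converges linearly, this is $\Theta(n^{(d-2)/4})$.

## 4. Conclusion

For Gaussian measurements at fixed order, rank and conditioning, the sample requirement for dimension-free linear convergence of SM-QRGD can be reduced from $n^{d-1}$ to $n^{(2d-1)/3}$, and no step size rule reduces it further. The exponent comes from equating the initialization error $n^{d/2}/m$ with the speed limit $(m/n^{d-1})^{1/2}$. We have not optimized the dependence on $\mathbf r$ and $\kappa$. Tensor completion, and conjugate gradient directions that reuse earlier tangent vectors, are not covered.

## 5. Appendix: Proofs of Main Results

### 5.1. Useful Lemmas

We use three standard facts.

- A sum of $q$ independent centered products of two standard normals exceeds $C(\sqrt{qt}+t)$ in modulus with probability at most $2e^{-t}$ (Bernstein's inequality [13]).
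- The unit sphere of $\mathbb R^p$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^p$ [13].
- Let $M\succeq0$ have rank $r$ and smallest nonzero eigenvalue $g$. A symmetric perturbation of norm $\beta\le g/4$ moves its leading rank-$r$ eigenprojector by at most $2\beta/g$ (Davis–Kahan [14]).

**Lemma 5.1.** *Let $\Gamma$ be a $p_1\times\cdots\times p_s\times q$ array of independent standard normals, and let $p=\sum_ip_i$. Let $\Gamma(a)\in\mathbb R^q$ be its contraction with vectors $a_1,\dots,a_s$. With probability at least $1-2e^{-p}$, for all unit vectors $a_i,a_i'$,*
$$\Big|\langle\Gamma(a),\Gamma(a')\rangle-q\prod_i\langle a_i,a_i'\rangle\Big|\le C_s(\sqrt{pq}+p).$$

*Proof.* The expression inside the modulus is linear in each of the $2s$ vectors. Its supremum is therefore at most twice its maximum over a product of $1/(4s)$-nets. This product has at most $(1+8s)^{2p}$ points. Apply Bernstein's inequality at each point, with $t$ a large multiple of $p$. ∎

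**Lemma 5.2.** *In the Gaussian setting, all $\mathcal E,\mathcal F$ of multilinear rank at most $2\mathbf r$ satisfy*
$$|\langle\mathscr A\mathcal E,\mathscr A\mathcal F\rangle-\langle\mathcal E,\mathcal F\rangle|\le C\sqrt{n/m}\,\|\mathcal E\|_F\|\mathcal F\|_F. \tag{5.1}$$
*For all $z,z'$, all $j$, and all $Q_i\in\mathbb R^{n\times r_i}$ with orthonormal columns,*
$$\|(\mathscr A^*z)_{[j]}(\mathscr A^*z')_{[j]}^T-\theta_j\langle z,z'\rangle I\|\le C\lambda^{-1}\|z\|\|z'\|, \tag{5.2}$$
*where $\theta_j=r_1\cdots r_{j-1}n^{d-j}/m$. For $v$ as in Definition 3.2,*
$$\|(\mathscr A^*z)_{[j]}\|\le C\lambda^{-1}\|z\|,\qquad \|G(z)v\|\le2\|z\|\|v\|. \tag{5.3}$$
*In particular, if $m\le N$, then (3.1) holds with $\nu=1/\lambda$ and $\delta=C\lambda$.*

*Proof.* Apply Lemma 5.1 to $\sqrt m\,\mathscr A$, contracting the $d$ tensor modes, so that $q=m$. This gives (5.1) for rank-one tensors. A tensor of multilinear rank at most $2\mathbf r$ is a sum of at most $\prod_j2r_j$ orthogonal rank-one tensors, so (5.1) follows.

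Next contract the measurement index and the first $j$ modes, so that $p=m+jn$ and $q=n^{d-j}$. After division by $m$, the error in Lemma 5.1 is at most $C(\sqrt{N/m}+1)$. Summing over the tuples of columns of $Q_1,\dots,Q_{j-1}$ gives (5.2).

The first bound in (5.3) follows from (5.2). For the second, $a^TG(z)v=\langle z,\mathscr A\mathcal F\rangle$, where $F=av^T$. The tensor $\mathcal F$ is low-rank, so (5.1) applies. ∎

**Lemma 5.3.** *Let $\mathcal S$ have multilinear rank $\mathbf r$, with $\|\mathcal S\|_F\le2$ and $\sigma_{r_j}(\mathscr M_j(\mathcal S))\ge1/(2\kappa)$ for all $j$. Let $\Pi_j$ project onto the range of $\mathscr M_j(\mathcal S)$. Let $Q_j$ be the ST-HOSVD factors of $\mathcal W=\mathcal S+\mathcal D$, and let $\beta\le c$. Suppose that for each $j\le l$ there are $\theta\in\mathbb R$ and $\theta'\ge0$ with*
$$\|\mathcal D_{[j]}\mathcal S_{[j]}^T\|\le\beta,\qquad \|\mathcal D_{[j]}\mathcal D_{[j]}^T-\theta I-\theta'\Pi_j\|\le\beta .$$
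*Then $\|Q_jQ_j^T-\Pi_j\|\le C\beta$ for $j\le l$. If $l=d$, then*
$$\|\mathscr H^{\rm ST}_{\mathbf r}(\mathcal W)-\mathcal S\|_F\le C\beta+\|\mathcal D\times_{j\le d}Q_j^T\|_F .$$
*Moreover, every tensor $\mathcal D'$ satisfies*
$$\|\mathcal D'_{[j]}\mathcal S_{[j]}^T\|\le2\|\mathcal D'\|_{\mathbf r},\qquad\|\mathcal D'\times_{j\le d}Q_j^T\|_F\le\|\mathcal D'\|_{\mathbf r}. \tag{5.4}$$

*Proof.* Use induction on $j$. The bounds for $i<j$ give $\mathcal S\times_{i<j}Q_iQ_i^T=\mathcal S+O(\beta)$. Hence $\mathcal S_{[j]}$ has the same range as $\Pi_j$, and $\sigma_{r_j}(\mathcal S_{[j]})\ge1/(4\kappa)$. Now apply Davis–Kahan to
$$\mathcal W_{[j]}\mathcal W_{[j]}^T-\theta I=\mathcal S_{[j]}\mathcal S_{[j]}^T+\theta'\Pi_j+O(\beta).$$
The bound for $l=d$ follows by projecting $\mathcal S$ and $\mathcal D$ separately.

For unit vectors $a,a'$, the number $a^T\mathcal D'_{[j]}\mathcal S_{[j]}^Ta'$ is the inner product of $\mathcal D'$ with $\mathcal S\times_{i<j}Q_iQ_i^T\times_jaa'^T$. This tensor is low-rank and has norm at most $2$, which proves the first bound in (5.4). The second holds because all tensors with factors $Q_1,\dots,Q_d$ are low-rank. ∎

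**Lemma 5.4.** *In the Gaussian setting, let $\Pi$ project onto the range of $T$. The spectral start satisfies*
$$e_0\le C\min\{1,\ n^{d/2}/m+\sqrt{n/m}\},\qquad \|P_0-\Pi\|\ge c\min\{1,n^{d/2}/m\}.$$
*For $m\le N$, the first bound reads $e_0\le C\min\{1,n^{d/2}/m\}$.*

*Proof.* The restriction of $\mathscr A$ to $\mathcal T^\perp$ is independent of $y$. After adjoining one independent normal variable, we can therefore write
$$\mathscr A^*y=\mu\mathcal T+\tau\mathcal Z,\qquad \tau=\|y\|/\sqrt m,\qquad\mu=\|y\|^2-\tau\langle\mathcal Z,\mathcal T\rangle,$$
where $\mathcal Z$ is standard Gaussian and independent of $y$. Apply Lemma 5.1 to the first $j$ modes of $\mathcal Z$ and sum as in Lemma 5.2. Uniformly in the $Q_i$,
$$\|\mathcal Z_{[j]}\mathcal Z_{[j]}^T-m\theta_jI\|\le Cn^{d/2}.$$
The case $q=1$ of Lemma 5.1 gives $\|\mathcal Z\|_{\mathbf r}\le C\sqrt n$. Together with (5.1), this yields $\tau^2\asymp1/m$ and $\mu=1+O(\sqrt{n/m})$.

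For $m\ge Cn^{d/2}$, Lemma 5.3 with $\mathcal S=\mu\mathcal T$ gives the upper bound. For all $m$, the tensor $\mathcal X^0$ is an orthogonal projection of $\mathscr A^*y$. Thus $\|\mathcal X^0\|_F^2=\langle y,\mathscr A\mathcal X^0\rangle\le2\|\mathcal X^0\|_F$, and $e_0\le3$.

For the lower bound put $Y=G(y)$ and $M=YY^T-\tau^2NI$. The estimates above give $\|M\|\le C(1+n^{d/2}/m)$. Fix a unit vector $u$ in the range of $T$. Then
$$(I-\Pi)Mu=\tau(I-\Pi)Z\,(Y^Tu).$$
The vector $Y^Tu$ depends only on $y$ and $\Pi Z$, which are independent of $(I-\Pi)Z$. Its component orthogonal to $T^Tu$ is $\tau$ times a standard Gaussian vector of dimension $N-1$. With probability at least $1-Ce^{-cn}$, it follows that
$$\|(I-\Pi)Mu\|\ge c\tau^2\sqrt{nN}\ge c\,n^{d/2}/m .$$
Since $M$ commutes with $P_0$, the left side is at most $\|M\Pi-\Pi M\|\le2\|M\|\|P_0-\Pi\|$. ∎

### 5.2. Proof of Theorem 3.3

All constants in this subsection are absolute. Rescaling $\mathscr A$, we take $\nu=1$. We may assume that $\delta$ is small, since $\|P_k-P_0\|\le1$. Define
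$$\phi_k=\sup_{\|\zeta\|=1}\|(I-P_k)G(\zeta)V_k\|,\qquad s_k=\|P_k-P_{k-1}\| .$$
A warm start has $\phi_0\le\delta$ by (3.1). For the spectral start, $V_0=G(y)^TU_0\Sigma_0^{-1}$, where the singular values in $\Sigma_0$ are at least $\sqrt{1-\delta}\,\|y\|$. Since $(I-P_0)U_0=0$, (3.1) gives $\phi_0\le2\delta$.

**Step 1: One iteration.** Drop the index $k$, and use a prime for $k+1$. Scaling $X$ and $z$ by a common factor does not change the singular vectors, so take $\|z\|=1$. Put
$$Y=X+G(z),\qquad w=(I-P)G(z)V,\qquad W=PY+wV^T .$$
Let $U'\Sigma'V'^T$ be the rank-$r_1$ truncated SVD of $W$. For $a$ in the range of $P$, (3.1) gives
$$\big|\|Y^Ta\|^2-\|X^Ta\|^2-\|a\|^2\big|\le2\delta\big(\|X^Ta\|^2+\|a\|^2\big). \tag{5.5}$$
Since $PW=PY$,
$$\sigma_{r_1}(W)^2\ge\sigma_{r_1}(PY)^2\ge(1-2\delta)\big(1+\sigma_{r_1}(X)^2\big). \tag{5.6}$$
In particular $\|\Sigma'^{-1}\|\le1+2\delta$. With $J=U'\Sigma'^{-1}$, the singular vector equations yield
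$$(I-P)U'=wV^TV'\Sigma'^{-1},\qquad V'=Y^TPJ+Vw^TJ. \tag{5.7}$$

Suppose that $\phi_k\le\phi\le1/4$. Then $\|w\|\le\phi$, and for unit $\zeta$,
$$s_{k+1}\le(1+2\delta)\phi,\qquad\|w^TJ\|\le2\phi^2,\qquad\|(I-P')G(\zeta)V\|\le3\phi. \tag{5.8}$$
The first bound comes from (5.7). The other two follow from it, using $w^T=w^T(I-P)$ and $\|G(\zeta)\|^2\le1+\delta$.

Now (5.7) gives $\|Y^TPJ\|\le9/8$, so $\|X^TJ\|\le2$ by (5.5). Multiplying the formula for $V'$ by $G(\zeta)$ and using both parts of (3.1), we obtain
$$G(\zeta)V'=\langle\zeta,z\rangle PJ+G(\zeta)Vw^TJ+O(\delta). \tag{5.9}$$
Multiply by $I-P'$ and take $\phi=\phi_k$. This gives
$$\phi_{k+1}\le\phi_k+6\phi_k^3+C\delta. \tag{5.10}$$

**Step 2: A uniform bound.** Fix $\phi=K_0\delta^{1/3}$, where $K_0\ge1$ is an absolute constant chosen below. We show by induction that $\phi_k\le\phi$ for all $k$. The implied constants in this step do not depend on $K_0$.

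Suppose that $\phi_k\le\phi$ but $\|(I-P')G(\zeta)V'a\|>\phi$ for unit vectors $\zeta,a$. Choose the sign of $\zeta$ so that $p=\langle\zeta,z\rangle\ge0$, and put
$$u=Ja,\qquad b=V^TV'\Sigma'^{-2}a,\qquad t=\|wb\| .$$
Then $\|u\|,\|b\|\le1+O(\delta)$ and $t\le(1+O(\delta))\phi$. By (5.7), $(I-P)u=wb$. Since $u$ lies in the range of $P'$,
$$\|(I-P')Pu\|\le\operatorname{dist}(Pu,\mathbb Ru)=t\sqrt{1-t^2/\|u\|^2}\le t-t^3/3 .$$
Thus (5.9) implies
$$\phi<p\,(t-t^3/3)+\|(I-P')G(\zeta)Vw^Twb\|+C\delta. \tag{5.11}$$
The last two terms are $O(\phi^3)$. Hence both $p$ and $t/\phi$ are at least $1-O(\phi^2)$. In particular $\zeta=z+O(\phi)$ and $\|b\|\ge1-O(\phi^2)$.

We use the following observation. If $M\succeq0$, both $\|M\|$ and $\|v\|$ are at most $1+O(\phi^2)$, and $v^TMv\ge1-O(\phi^2)$, then $Mv=v+O(\phi)$. This follows by expanding $\|Mv-v\|^2$. Apply it to the three pairs
$$(M,v)=(w^Tw/\phi^2,\ b),\qquad(VV^T,\ V'\Sigma'^{-2}a),\qquad(\Sigma'^{-2},\ a).$$
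For the last pair, $a^TMa\ge\|Ma\|^2/\|M\|\ge\|b\|^2/\|M\|$. We find
$$w^Twb=\phi^2b+O(\phi^3),\qquad Vb=V'a+O(\phi).$$
By (5.8) and linearity in $\zeta$, the middle term of (5.11) is therefore $\phi^2\|(I-P')G(z)Vb\|+O(\phi^4)$.

Since $wb=(I-P)u$, we have the identity
$$G(z)Vb=u+P\big(G(z)Vb-u\big).$$
Its second term is $O(\phi)$, because $G(z)Vb=G(z)V'a+O(\phi)=Pu+O(\phi)$ by (5.9). Also $(I-P')u=0$ and $\|(I-P')P\|\le2\phi$. So the middle term of (5.11) is $O(\phi^4)$, and
$$\phi<\phi-\phi^3/3+C\phi^4+C\delta .$$
This is impossible once $K_0^3\ge6C$ and $\delta$ is small. From now on $O(\phi^3)=O(\delta)$.

**Step 3: The quadratic bound.** By Step 2 and (5.10), $\phi_k\le C(k+1)\delta$. Summing the first bound in (5.8), applied with $\phi_k$ in place of $\phi$, gives $\|P_k-P_0\|\le C\delta k^2$.

**Step 4: Cancellation between consecutive steps.** Fix $k\ge1$. Unmarked symbols refer to index $k$, and superscripts $\pm$ refer to $k\pm1$. Normalize both steps as in Step 1, so that $\|z^-\|=\|z\|=1$. Let $\Sigma$ and $\Sigma^+$ be the singular values produced by these two normalized steps. Put
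$$B=U^TY,\qquad p=\langle z,z^-\rangle,\qquad H^\pm=(I-P)U^\pm(U^TU^\pm)^{-1}.$$
The range of $P^\pm$ is the range of $U+H^\pm$, and $\|H^\pm\|$ is the tangent of its largest angle with the range of $P$. Therefore
$$\|H^-\|=s_k+O(\delta),\qquad\|H^+\|=s_{k+1}+O(\delta),\qquad\|P^+-P^-\|\le\|H^+-H^-\|. \tag{5.12}$$

We have $U^TU^+=BV^+(\Sigma^+)^{-1}$, so $\|(BV^+)^{-1}\|\le2$. By (5.7),
$$H^+=wV^TV^+(BV^+)^{-1},\qquad V^+=B^\dagger BV^++O(\phi^2),$$
where $B^\dagger=B^T(BB^T)^{-1}$. Hence $H^+=wV^TB^\dagger+O(\delta)$.

Next apply (5.8) and (5.9) to the previous step, with $\zeta=z$. Since $(I-P)P^-U=H^-U^TP^-U$ and $U^TP^-U=I+O(\phi^2)$,
$$w=p\,(I-P)P^-U\Sigma^{-1}+O(\delta)=p\,H^-\Sigma^{-1}+O(\delta).$$
Combining these formulas gives
$$H^+=H^-\Theta+O(\delta),\qquad\Theta=p\,\Sigma^{-1}V^TB^\dagger. \tag{5.13}$$

Assume that $X$ and $X^-$ satisfy the conditioning hypothesis, which is invariant under scaling. Put
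$$q=\min\{1,\ 1-|p|+\|X\|^2+\|X^-\|^2\}.$$
We claim that
$$\|\Theta\|\le1-\frac{q}{12\chi^2}+O(\delta),\qquad\|\Theta-I\|\le Cq+O(\phi^2). \tag{5.14}$$
By (5.6),
$$\|\Theta\|\le|p|\,\big(1+\|X^-\|^2/\chi^2\big)^{-1/2}\big(1+\|X\|^2/\chi^2\big)^{-1/2}+O(\delta).$$
One of $1-|p|$, $\|X\|^2$ and $\|X^-\|^2$ is at least $q/3$, so the first claim follows.

The second claim is immediate if $q=1$, so let $q<1$. By (5.5), $BB^T=I+O(q+\delta)$. The identity $W^TW=Y^TPY+Vw^TwV^T$, used at the previous step, likewise gives $\Sigma=I+O(q+\phi^2)$. At that step, (5.7) and (3.1) give $XV=O(\|X\|\|X^-\|+\phi^2)$, and (5.9) gives $U^TG(z)V=p\Sigma^{-1}+O(\phi^2)$. Thus $BV=pI+O(q+\phi^2)$, and
$$\Theta=p\,\Sigma^{-1}(BV)^T(BB^T)^{-1}=p^2I+O(q+\phi^2).$$
Since $1-p^2\le2q$, this proves (5.14).

By (5.12)–(5.14),
$$\|P_{k+1}-P_{k-1}\|\le Cqs_k+C\delta,\qquad qs_k\le12\chi^2(s_k-s_{k+1}+C\delta).$$
The resulting bounds telescope, and $s_1\le3\delta$. Hence
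$$\|P_k-P_0\|\le s_1+\sum_{j=1}^{k-1}\|P_{j+1}-P_{j-1}\|\le C\chi^2\delta k .\qquad∎$$

### 5.3. Proof of Theorem 3.4

Let $\Pi$ project onto the range of $T$. For the spectral start, Lemma 5.4 gives $\|P_0-\Pi\|\ge c\varepsilon$. For the warm start take $\mathcal X^0=\mathcal T\times_1\Omega$, where $\Omega$ rotates by the angle $\varepsilon/2$ in a plane spanned by one vector in the range of $\Pi$ and one in its kernel. Then $e_0\le\varepsilon$ and $\|P_0-\Pi\|=\sin(\varepsilon/2)$.

As long as the errors are positive, (5.1) shows that the residuals are nonzero, so the run is a single-mode iteration. By Lemma 5.2, Theorem 3.3 applies with $\delta=C\lambda$. Since $(I-P_k)X^k=0$,
$$e_k\ge\|(I-P_k)T\|\ge\kappa^{-1}\|P_k-\Pi\|\ge\kappa^{-1}\big(c\varepsilon-\|P_k-P_0\|\big).$$
Induction on $k$ with the bound $C\lambda k^2$ proves the first assertion.

If $r_1=1$, we may take $\chi=1$. If the errors never exceed $1/(2\kappa)$, we may take $\chi=3\kappa$. In both cases the bound $C\lambda k$ gives the longer range. ∎

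### 5.4. Proofs of Theorems 3.5 and 3.6

We first analyze one step of SM-QRGD in the Gaussian setting. Let the current pair be $\mathcal X$ and $\hat X=U\Sigma V^T$, with $P=UU^T$ and $PX=X$. Write
$$\mathcal E=\mathcal T-\mathcal X,\qquad e=\|\mathcal E\|_F,\qquad h=\alpha e,$$
and mark the next iterate by $+$. Consider two conditions:

- **(a)** $\|(I-P)G(\zeta)V\|\le K\|\zeta\|$ for all $\zeta$.
- **(b)** $\hat X=X+PG(\xi)+F$ for some $\xi,F$ with $\|\xi\|+\|F\|\le K'\eta\lambda$.

**Lemma 5.5.** *There are positive constants $K,K',\eta$, depending only on $d,\mathbf r,\kappa$, with the following properties when $m\ge n/\eta^2$. A warm start satisfies (b), and the spectral start satisfies (a). If $e\le\eta$, $0<\alpha\le1$ and $h\le\eta\lambda$, then:*

1. *Condition (b) implies (a).*
2. *Under (a), $\|\mathcal X^+-\mathcal X\|_F\le Ch$, and the next pair satisfies (b).*
3. *Under (b), $\|\mathcal X^+-\mathcal X-\alpha\mathcal E\|_F\le h/2$.*

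*Proof.* We choose $K$ first, then $K'$, and finally $\eta$ so that $K'\eta$ is small. The constants $C$ below do not depend on $K'$ or $\eta$.

A warm start satisfies (b) with $\xi=0$ and $F=0$. For the spectral start with $\lambda\le c$, the bound $\phi_0\le2\delta$ of Section 5.2 gives (a) with constant $2\delta\nu\le C$. For $\lambda>c$, (a) follows from (5.3).

*Part 1.* By (b), (5.2) and (5.3),
$$\|\hat X-X\|\le CK'\eta,\qquad\|(I-P)G(\zeta)(\hat X-X)^T\|\le CK'\eta\|\zeta\|. \tag{5.15}$$
In the second bound, the scalar part of $G(\zeta)G(\xi)^T$ disappears because $(I-P)P=0$. The first bound gives $\|\Sigma^{-1}\|\le2\kappa$. Now $V=\hat X^TU\Sigma^{-1}$, and $\|G(\zeta)X^T\|\le C\|\zeta\|$ by (5.3). This proves (a) with $K$ independent of $K'$.

*Part 2.* Choose Tucker factorizations of $\mathcal X$ and $\mathcal T$ whose factors and cores differ by $O(e)$. Interpolating them linearly gives a curve of low-rank tensors from $\mathcal X$ to $\mathcal T$ with second derivative $O(e^2)$. Its point $\mathcal S$ at time $\alpha$ satisfies
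$$\mathcal S=\mathcal X+\alpha\mathcal E+O(\alpha e^2)=\mathcal X+\alpha\mathcal E+O(\eta h). \tag{5.16}$$
We apply Lemma 5.3 to this $\mathcal S$ and to $\mathcal D=\mathcal W-\mathcal S$, where $\mathcal W$ is the tensor to be truncated. Note that $\|P-\Pi_1\|\le Ch$.

Put $z=\mathscr A\mathcal E$ and $R=\alpha(I-P)G(z)(I-VV^T)$. Then $\alpha\|z\|\le2h$ and $\mathcal W=\mathcal X+\alpha\mathscr A^*z-\mathcal R$. By (5.1), (5.3) and (5.16),
$$\|\mathcal D+\mathcal R\|_{\mathbf r}\le C\eta h,\qquad\|\alpha(\mathscr A^*z)_{[j]}\|\le C\eta,\qquad\|R\|\le C\eta. \tag{5.17}$$
Set $\omega=\|RS^T\|$. By (a) and (5.3), $\omega\le Ch$.

In mode 1, (5.4) and (5.17) give $\|DS^T\|\le C\eta h+\omega$. By (a), $D=\alpha PG(z)+O(h)$. Using (5.2) and $h^2/\lambda\le\eta h$, we get
$$DD^T=\theta'P+O(\eta h)=\theta'\Pi_1+O(\eta h),\qquad\theta'=\alpha^2\|z\|^2N/m\le4\eta^2 .$$
Lemma 5.3 with $l=1$ now yields $\|P^+-P\|\le Ch$, where $P^+=Q_1Q_1^T$. Since $R=(I-P)R$,
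$$\|Q_1^TR\|_F\le\sqrt{r_1}\,\|P^+-P\|\,\|R\|\le C\eta h. \tag{5.18}$$

In modes $j\ge2$, and in the final core, $\mathcal R$ enters only through $Q_1^TR$. By (5.4), (5.17) and (5.18), both $\|\mathcal D_{[j]}\mathcal S_{[j]}^T\|$ and $\|\mathcal D\times_{i\le d}Q_i^T\|_F$ are at most $C\eta h$. Also $\mathcal D_{[j]}=\alpha(\mathscr A^*z)_{[j]}+O(h)$, so its Gram matrix is within $C\eta h$ of a multiple of $I$, by (5.2) and (5.17). Lemma 5.3 gives
$$\|\mathcal X^+-\mathcal S\|_F\le C(\eta h+\omega). \tag{5.19}$$
In particular $\|\mathcal X^+-\mathcal X\|_F\le Ch$. Finally,
$$\hat X^+=P^+W=X^++P^+G(\alpha z)+\big(P^+X-X^+-P^+R\big),$$
and the bracket is $O(h)$. This is (b) for the next pair, and it determines $K'$.

*Part 3.* Since $R\hat X^T=0$,
$$RS^T=R(S-X)^T+R(X-\hat X)^T .$$
The first term is $O(\eta h)$. The second equals
$$\alpha(I-P)G(z)(X-\hat X)^T-\alpha(I-P)G(z)V\,V^T(X-\hat X)^T,$$
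which is $O(K'\eta h)$ by (5.15) and (a). So $\omega\le C(1+K')\eta h$. For small $\eta$, (5.16) and (5.19) prove the claim. ∎

**Proof of Theorem 3.5.** By Lemma 5.4, both starts have $e_0\le c$. By (5.1), the rule (3.2) gives
$$\min\{e_k,\eta\lambda/4\}\le\alpha_ke_k\le\eta\lambda .$$
Lemma 5.5 gives $e_1\le Ce_0\le\eta$, and condition (b) holds at $k=1$. By induction, for $k\ge1$,
$$e_{k+1}\le(1-\alpha_k/2)\,e_k\le e_k-\tfrac12\min\{e_k,\eta\lambda/4\}.$$
At most $8e_1/(\eta\lambda)$ indices $k\ge1$ have $e_k>\eta\lambda/4$. Every later step has $\alpha_k=1$ and at least halves the error. If $e_0\le c\lambda$, then $e_k\le\eta\lambda/4$ for all $k\ge0$.

For the spectral start with $m\le N$, Lemma 5.4 gives $e_0/\lambda\le C(n^{2d-1}/m^3)^{1/2}$. This is small when $m\ge Cn^{(2d-1)/3}$. For $m>N$, we have $\lambda=1$ and $e_0\le Cn^{1-d/2}$. ∎

**Proof of Theorem 3.6.** Let $z=y-\mathscr A\mathcal X^k$ and $F=\mathscr P_k(G(z))$. Then $\|F\|_F^2=\langle z,\mathscr A\mathcal F\rangle\le\|z\|\|\mathscr A\mathcal F\|$. By (5.2) and $\lambda\le c$,
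$$\alpha_k\le\frac{\|z\|^2}{\|F\|_F^2}\le\frac{\|z\|^2}{\|P_kG(z)\|_F^2}\le2\lambda^2 .$$
The matrix $F$ has rank at most $2r_1$, so (5.3) gives
$$\|\mathscr A\mathcal F\|=\sup_{\|\zeta\|=1}\langle F,G(\zeta)\rangle\le C\lambda^{-1}\|F\|_F .$$
Thus $c\lambda^2\le\alpha_k\le2\lambda^2$, and the hypotheses of Lemma 5.5 hold whenever $e_k\le\eta$. Part 2 gives $|e_1-e_0|\le C\lambda^2e_0\le e_0/2$. Part 3 gives, by induction,
$$(1-3\alpha_k/2)\,e_k\le e_{k+1}\le(1-\alpha_k/2)\,e_k\qquad(k\ge1).$$
Since $\lambda^2=m/N$, the theorem follows. ∎

### 5.5. Proof of Corollary 3.7

All three claims are trivial if $m>cN$, so assume $m\le cN$. Both starts in Theorem 3.4 have $e_0\le C\varepsilon$. At $k=\lfloor c\sqrt{\varepsilon/\lambda}\rfloor$, rate $(L,\gamma)$ gives $c\varepsilon\le CL\gamma^k\varepsilon$. Hence $k$ is bounded, and $\lambda\ge c'\varepsilon$. This proves part 3. Substituting $\varepsilon=\min\{1,n^{d/2}/m\}$ proves part 1.

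For part 2, suppose first that $m\ge Cn^{d/2}$. Since $e_0>0$, Theorem 3.6 forces $\gamma\ge1-Cm/N$. If instead $m<Cn^{d/2}$, then part 1 bounds $n$ in terms of $d,\mathbf r,\kappa,L,\gamma$, because $(2d-1)/3>d/2$. The claim then holds after decreasing $c'$. ∎

## References

[1] Y. Zhang, Y.-N. Zhu, and X. Zhang, *A single-mode quasi Riemannian gradient descent algorithm for low-rank tensor recovery*, arXiv:2401.15925, 2024.

[2] H. Rauhut, R. Schneider, and Ž. Stojanac, *Low rank tensor recovery via iterative hard thresholding*, Linear Algebra Appl., 523 (2017).

[3] J. H. de Morais Goulart and G. Favier, *Low-rank tensor recovery using sequentially optimal modal projections in iterative hard thresholding (SeMPIHT)*, SIAM J. Sci. Comput., 39 (2017).

[4] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput., 34 (2012).

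[5] D. Kressner, M. Steinlechner, and B. Vandereycken, *Low-rank tensor completion by Riemannian optimization*, BIT, 54 (2014).

[6] J.-F. Cai, L. Miao, Y. Wang, and Y. Xian, *Provable near-optimal low-multilinear-rank tensor recovery*, arXiv:2007.08904, 2020.

[7] Y. Zhou and F. Zhang, *Guaranteed low-rank tensor recovery from modewise measurements via normalized block-weighted Riemannian gradient descent*, arXiv:2609.24679, 2026.

[8] Y. Luo and A. R. Zhang, *Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap, and their interplay*, arXiv:2206.08756, 2022.

[9] K. Wei, J.-F. Cai, T. F. Chan, and S. Leung, *Guarantees of Riemannian optimization for low rank matrix recovery*, SIAM J. Matrix Anal. Appl., 37 (2016).

[10] E. Levin, J. Kileel, and N. Boumal, *Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy*, arXiv:2107.03877, 2021.

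[11] T. T. Cai and A. Zhang, *Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics*, Ann. Statist., 46 (2018).

[12] P. Hayden, D. W. Leung, and A. Winter, *Aspects of generic entanglement*, Comm. Math. Phys., 265 (2006).

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[14] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970).
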